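\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title[SVM and curvature]{Support vector machines and curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The support vectors of a hard-margin support vector machine (SVM) form a Radon configuration, whose \emph{type} is the number of them in each class. Adams, Farnell, and Story asked how likely each type is when the classes are sampled from distributions with separable supports. We answer this question for large samples from two smooth, positively curved convex bodies. The limiting generating function is
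$\det(DI+sR_++tR_-)/\det(DI+R_++R_-)$, where $D$ is the distance between the bodies and $R_\pm$ record their radii of curvature at the closest points.
We deduce this from a limit theorem for all regular convex programs with randomly sampled constraints, in finite or infinite dimension. It shows that
(a) the numbers of active constraints near the contact points have a determinantal law,
(b) their total is a constant plus a sum of independent Bernoulli variables, and
(c) the rescaled violation probability is the corresponding mixture of gamma laws.
Finally, when one class is randomly translated, we show that the SVM formula holds for any samples in general position whose convex hulls converge to such bodies, including rescaled Gaussian samples.
\end{abstract}

\maketitle

\section{Introduction}

A hard-margin support vector machine (SVM) places the widest possible slab between two classes of points in $\R^n$. The data points on the two walls of the slab are its \emph{support vectors}. Adams, Farnell, and Story~\cite{AFS} showed that these points, once projected onto the separating hyperplane, form a Radon configuration. For data in strong general position they also listed the possible types. If $N_+$ and $N_-$ count the support vectors in the two classes, then $N_\pm\ge1$ and $N_++N_-\le n+1$, and there are no other restrictions. They then asked for the probability of each type when the data are random~\cite[Question~7.5]{AFS}. The first model they propose draws the classes from two distributions with linearly separable supports.

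For large samples, the answer is determined by curvature. Suppose the supports are smooth convex bodies at distance $D$. Let $R_+$ and $R_-$ be the inverses of their second fundamental forms at the two closest points, so that the eigenvalues of these $(n-1)\times(n-1)$ matrices are the principal radii of curvature. Under a mild condition on the densities, Theorem~\ref{thm:svm} gives
\begin{equation}\label{eq:main}
\E\, s^{N_+-1}t^{N_--1}\longrightarrow F(s,t):=\frac{\det(DI+sR_++tR_-)}{\det(DI+R_++R_-)}.
\end{equation}
Neither the densities nor the ratio of the sample sizes appear in $F$. Every possible type keeps a positive probability in the limit. The number of support vectors is $2$ plus a sum of $n-1$ independent Bernoulli variables, and it decreases stochastically as the bodies move apart. This is the trend seen in the simulations of~\cite{AFS}.

In this paper, we obtain~\eqref{eq:main} from a general theorem on convex programs with randomly sampled constraints (Theorem~\ref{thm:main}). For such programs, Campi and Garatti~\cite{CG08} found the exact law of the violation probability when the number of constraints supporting the solution always equals the number of variables. We treat programs in which that number stays random. Under the standard nondegeneracy conditions of semi-infinite programming, we find its limit law with a rate of convergence, and we find the limit law of the violation probability. The theorem also applies to kernel SVMs and to smallest enclosing balls. We then show by a different argument that if one class is randomly translated, the assumptions on the densities can be dropped, and for the total count so can the smoothness of the supports (Theorem~\ref{thm:random}). Finally, we compare our formula with the experiments of~\cite{AFS}. Throughout, the sample sizes grow and the space containing the data is fixed.

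\section{Background on support vector machines}

\subsection{Preliminaries}

Let $X_+$ and $X_-$ be linearly separable finite subsets of $\R^n$, with labels $y=1$ and $y=-1$. The SVM solves
\begin{equation}\label{eq:svm}
\min_{w,b}\ \tfrac12\|w\|^2\quad\text{subject to}\quad y(\ip{w}{x}+b)-1\ge0\ \text{ for all data points }(x,y).
\end{equation}
Equivalently, it finds a shortest segment between $\conv(X_+)$ and $\conv(X_-)$; see~\cite{BB}. If the Lagrange multipliers are normalized to have sum one in each class, then they are barycentric coordinates for the two ends of this segment. Both ends project to the same point of the separating hyperplane, the \emph{Radon point} of~\cite{AFS}. We call $(N_+,N_-)$ the \emph{type} and write $N=N_++N_-$.

Earlier work on the number of support vectors for random data mostly lets the dimension grow. Buhot and Gordon~\cite{BG} compute the limiting fraction of support vectors by methods from statistical physics, and~\cite{ASH,HMX} determine when every data point is a support vector. These results give a fraction or a threshold, whereas we need a distribution.

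\subsection{Convex bodies}\label{ssec:convex}

Let $P\subset\R^n$ be compact and convex, with support function $H_P$ and surface area measure $\mathcal S(P,\cdot)$ on the unit sphere. The nearest point map $\pi_P$ is $1$-Lipschitz and is the gradient of a convex function. So its derivative exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. Section~\ref{ssec:random} uses three classical facts.
\begin{enumerate}
\item[(F1)] If $P_m\to P$ in the Hausdorff metric, then $\pi_{P_m}\to\pi_P$ locally uniformly and $\mathcal S(P_m,\cdot)\to\mathcal S(P,\cdot)$ weakly~\cite[Sections 1.8 and 4.2]{Sch}.
\item[(F2)] If $H_P$ is $C^2$ away from the origin and $R(\nu)=\nabla^2H_P(\nu)|_{\nu^\perp}$ is positive definite for all unit vectors $\nu$, then $\mathcal S(P,d\nu)=\det R(\nu)\,d\nu$. Moreover, $R(\nu)$ is the inverse of the second fundamental form at the boundary point $\nabla H_P(\nu)$~\cite[Sections 2.5 and 4.2]{Sch}.
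\item[(F3)] If maps $\R^n\to\R^n$ with a common Lipschitz constant converge locally uniformly, then their Jacobian determinants converge weak-$*$ in $L^\infty$ to the Jacobian determinant of the limit~\cite[Theorem 8.20]{Dac}.
\end{enumerate}

\subsection{Relevant linear algebra}\label{ssec:linalg}

Let $K$ be a symmetric matrix on $\R^d=\R^{d_1}\oplus\cdots\oplus\R^{d_r}$ with $0\le K\le I$. Let $S$ act as the scalar $s_a$ on the $a$-th summand. Define numbers $p_k$, for $k=(k_1,\dots,k_r)$ with $0\le k_a\le d_a$, by
\begin{equation}\label{eq:pk}
\det(I-K+SK)=\sum_k p_k\,s_1^{k_1}\cdots s_r^{k_r}.
\end{equation}
Taking $S=I$ gives $\sum_kp_k=1$. The $p_k$ are the probabilities of the block counts in the finite determinantal point process with kernel $K$; see~\cite{HKPV}, and see~\cite{KL} for a coordinate-free version.

Given points $u_{a0},\dots,u_{ak_a}\in\R^{d_a}$ for each $a$, let $U$ be the block diagonal matrix whose $a$-th block has the columns $u_{ai}-u_{a0}$ for $1\le i\le k_a$. Put
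\[
\Delta(U)=\det\begin{pmatrix}I-K&-KU\\ U^TK&U^TKU\end{pmatrix}.
\]

\begin{lemma}\label{lem:algebra}
We have $\Delta(U)\ge0$. If $\sigma_a$ is a measure on $\R^{d_a}$ of finite mass $|\sigma_a|$, with $\int u\,d\sigma_a=0$ and $\int uu^T\,d\sigma_a=M_aI$, then
\[
\int\Delta(U)\prod_{a=1}^r\prod_{i=0}^{k_a}\sigma_a(du_{ai})=p_k\prod_{a=1}^r(k_a+1)!\,|\sigma_a|\,M_a^{k_a}.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $K<I$. Let $L=K(I-K)^{-1}$. Taking a Schur complement gives
\[
\Delta(U)=\det(I-K)\det(U^TLU)\ge0.
\]
Let $E$ and $E'$ range over the sets of coordinates that contain exactly $k_a$ elements of the $a$-th block for each $a$. Since $I-K+SK=(I+SL)(I-K)$, we have $p_k=\det(I-K)\sum_E\det L_{E,E}$. By the Cauchy--Binet formula,
\[
\det(U^TLU)=\sum_{E,E'}\det U_E\,\det L_{E,E'}\,\det U_{E'},
\]
where $U_E$ consists of the rows indexed by $E$. The minor $\det U_E$ is a product over $a$. Its $a$-th factor is the determinant obtained by evaluating the constant function $1$ and the $k_a$ selected coordinate functions at $u_{a0},\dots,u_{ak_a}$. Now apply Andr\'eief's identity
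\[
\int\det[f_j(u_i)]\det[\tilde f_j(u_i)]\prod_{i=0}^{k}\sigma(du_i)=(k+1)!\,\det\Big[\int f_i\tilde f_j\,d\sigma\Big]
\]
in each block. The constant function and the coordinate functions are orthogonal in $L^2(\sigma_a)$. Hence $\det U_E\det U_{E'}$ integrates to zero if $E\ne E'$, and to $\prod_a(k_a+1)!\,|\sigma_a|M_a^{k_a}$ if $E=E'$.
\end{proof}

\section{Background on random convex programs}

Let $\Theta$ be a real Hilbert space. Let $\Omega$ be the disjoint union of finitely many compact metric spaces $\Omega_j$, the \emph{classes}, each with a probability measure $\mu_j$. Let $J\colon\Theta\to\R$ be convex, and let $g\colon\Theta\times\Omega\to\R$ be continuous and concave in its first argument. We draw $m_j$ points from $\mu_j$, all independently, and solve
\begin{equation}\label{eq:program}
\min_\theta J(\theta)\quad\text{subject to}\quad g(\theta,x)\ge0\ \text{ for every sample point }x.
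\end{equation}
A sample point $x$ is \emph{active} at a solution $\hat\theta$ if $g(\hat\theta,x)=0$. Problem~\eqref{eq:svm} has this form, and its active points are the support vectors.

Suppose there is one class, with measure $\mu$ and sample size $m$. The \emph{violation probability} is $V=\mu\{x: g(\hat\theta,x)<0\}$. A sample point \emph{supports} the solution if its removal changes the solution. The mean of $V$ is the expected fraction of such points in a sample of size $m+1$; see~\cite{GW}. For programs in $p$ variables with unique solutions, Campi and Garatti~\cite{CG08} proved that $V$ is stochastically at most a $\mathrm{Beta}(p,m-p+1)$ variable. Equality holds for \emph{fully supported} programs, in which exactly $p$ points support the solution. Later work~\cite{CG18,GC22} bounds $V$ in terms of the observed number of supporting points, and treats the law of that number as unknown. For linear programming estimators and regression quantiles, where the number of active points is fixed by the dimension, Knight~\cite{Kn01,Kn08} obtained limit laws for the solution and for the active points, respectively.

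Our proof borrows two ideas. From R\'enyi and Sulanke~\cite{RS} we take the method of integrating, over all candidate faces of a random polytope, the probability that the other points miss a cap. From semi-infinite programming we take the reduction of a continuum of constraints to its finitely many local minima, along with the resulting second-order term; see~\cite{HK}.

\section{Curvature and random convex programs}

We begin in Section~\ref{ssec:regular} by stating our assumptions. In Section~\ref{ssec:coords} we put coordinates on the possible sets of active points and compute the Jacobian of these coordinates. In Section~\ref{ssec:limit} we use it to bound the probability of each configuration from below. The limiting lower bounds sum to one, so they determine the law.

\subsection{The definition of a regular program}\label{ssec:regular}

\begin{definition}\label{def:regular}
The program~\eqref{eq:program} is \emph{regular} if there is a $\theta^*\in\Theta$ such that $g(\theta^*,\cdot)$ is nonnegative on $\Omega$, its zeros are finitely many \emph{contact points} $x_1,\dots,x_r$ with $r\ge1$, and the following conditions hold.
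\begin{enumerate}
\item[$(i)$] Near $x_a$, the space $\Omega$ has coordinates $x=(u,h)\in\R^{d_a}\times[0,\infty)^{e_a}$ centered at $x_a$, with $d_a+e_a\ge1$. In these coordinates $g$ extends smoothly to a neighborhood of $(\theta^*,0)$, and at that point
\[
\partial_ug=0,\qquad\partial_u^2g=I,\qquad\partial_{h_l}g=1\quad(1\le l\le e_a).
\]
Near $x_a$, the measure of its class has density $f_a(x)h^{\beta_a}$. Here $f_a$ is positive and Lipschitz, $h^{\beta_a}=\prod_lh_l^{\beta_{al}}$, and $\beta_{al}>-1$.
\item[$(ii)$] The function $J$ is smooth near $\theta^*$, the vectors $\gamma_a=\nabla_\theta g(\theta^*,x_a)$ are linearly independent, and $\nabla J(\theta^*)=\sum_a\alpha_a\gamma_a$ with all $\alpha_a>0$.
\item[$(iii)$] Let $B_a=\partial_u\nabla_\theta g(\theta^*,x_a)\colon\R^{d_a}\to\Theta$, and put
\[
\Lambda=\nabla^2J(\theta^*)-\sum_a\alpha_a\nabla_\theta^2g(\theta^*,x_a),\qquad Q=\Lambda+\sum_a\alpha_aB_aB_a^*.
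\]
On $T=\{\gamma_1,\dots,\gamma_r\}^\perp$, the form $\ip{\theta}{Q\theta}$ is at least a positive multiple of $\|\theta\|^2$.
\end{enumerate}
\end{definition}

By $(ii)$, the point $\theta^*$ solves the program in which every $x\in\Omega$ is a constraint. The condition on $g$ in $(i)$ says that $x_a$ is a nondegenerate minimum of $g(\theta^*,\cdot)$, since the normalizations can be arranged by a linear change of coordinates. The point $x_a$ may be an interior point, a boundary point, or a corner of $\Omega$. The measures are arbitrary away from the contact points.

Let $\iota\colon T\to\Theta$ be the inclusion and let $Q^+=\iota(\iota^*Q\iota)^{-1}\iota^*$. The limit law is governed by the finite matrix
\begin{equation}\label{eq:K}
K=B^*Q^+B,\qquad B=(\sqrt{\alpha_1}B_1,\dots,\sqrt{\alpha_r}B_r)\colon\R^d\to\Theta,
\end{equation}
where $d=\sum_ad_a$. Convexity gives $\Lambda\ge0$, so $BB^*\le Q$ and $K^2\le B^*Q^+QQ^+B=K$. Thus $0\le K\le I$, and Section~\ref{ssec:linalg} applies. If $T$ is finite-dimensional, then
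\begin{equation}\label{eq:ratio}
\det(I-K+SK)=\frac{\det_T\big(\Lambda+\sum_as_a\alpha_aB_aB_a^*\big)}{\det_T\big(\Lambda+\sum_a\alpha_aB_aB_a^*\big)},
\end{equation}
where $\det_T$ is the determinant of a quadratic form in any fixed basis of $T$. This follows from the identity $\det(I+XY)=\det(I+YX)$.

\subsection{Coordinates for the active points}\label{ssec:coords}

Fix a regular program. Implicit constants and the constant $C$ depend only on the program and the measures, and $C$ may change from line to line. For $v=(u,h)$ we write
\[
q(v)=\tfrac12\|u\|^2+\sum_lh_l.
\]
We start with a Morse lemma with parameters.

\begin{lemma}\label{lem:morse}
There are smooth maps $\varphi_a(\theta)$ and $\psi_a(\theta,v)$, defined near $\theta^*$ and $(\theta^*,0)$, such that
\[
g(\theta,\psi_a(\theta,v))=\varphi_a(\theta)+q(v).
\]
The map $\psi_a(\theta,\cdot)$ multiplies each $h$-coordinate by a smooth factor that equals $1$ at $(\theta^*,0)$. At that point,
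\[
\varphi_a=0,\quad\nabla\varphi_a=\gamma_a,\quad\psi_a=0,\quad\partial_v\psi_a=I,\quad\partial_\theta\psi_a=(-B_a^*,0).
\]
\end{lemma}

\begin{proof}
The implicit function theorem gives a critical point $u_a(\theta)$ of $u\mapsto g(\theta,u,0)$, with $u_a(\theta^*)=0$ and $u_a'(\theta^*)=-B_a^*$. Let $\varphi_a(\theta)$ be the critical value. By Taylor's formula,
\[
g(\theta,u,h)=\varphi_a(\theta)+\tfrac12(u-u_a(\theta))^TG(\theta,u)(u-u_a(\theta))+\sum_lb_l(\theta,u,h)h_l,
\]
where the symmetric matrix $G$ and the scalars $b_l$ are smooth and equal $I$ and $1$ at $(\theta^*,0)$. Let $\psi_a(\theta,\cdot)$ be the local inverse of $(u,h)\mapsto\big(G^{1/2}(u-u_a(\theta)),(b_lh_l)_l\big)$. The formulas for the derivatives follow from the chain rule.
\end{proof}

Choose small disjoint neighborhoods $O_a$ of the contact points. For $\theta$ near $\theta^*$, the chart $\psi_a(\theta,\cdot)$ covers $O_a$, and by compactness $g(\theta,\cdot)>0$ outside $\bigcup_aO_a$. Put
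\[
\eta_a(\theta,v)=(\nabla_\theta g)(\theta,\psi_a(\theta,v)).
\]
At $(\theta^*,0)$ we have $\eta_a=\gamma_a$, $\partial_u\eta_a=B_a$, and $\partial_\theta\eta_a=\nabla^2_\theta g-B_aB_a^*$.

Fix $k=(k_1,\dots,k_r)$ with $0\le k_a\le d_a$. We describe $k_a+1$ active points near each $x_a$ by a parameter $z=(v,c,\lambda)$, which consists of
\begin{itemize}
\item positions $v_{ai}=(u_{ai},h_{ai})\in\R^{d_a+e_a}$ for $0\le i\le k_a$,
\item levels $c_a\in\R$, and
\item weights $\lambda_{ai}\ge0$ with $\sum_i\lambda_{ai}=1$, using those with $i\ge1$ as coordinates.
\end{itemize}
Consider the following equations for $\theta\in\Theta$ and $A\in\R^r$:
\begin{equation}\label{eq:kkt}
\nabla J(\theta)-\sum_aA_a\sum_i\lambda_{ai}\,\eta_a(\theta,v_{ai})=0,\qquad\varphi_a(\theta)+c_a=0.
\end{equation}
When $v=0$ and $c=0$, they are solved by $(\theta^*,\alpha)$ for every $\lambda$. Their derivative in $(\theta,A)$ there is
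\begin{equation}\label{eq:linear}
(\dot\theta,\dot A)\longmapsto\Big(Q\dot\theta-\sum_a\dot A_a\gamma_a,\ (\ip{\gamma_a}{\dot\theta})_a\Big).
\end{equation}
This map is invertible by $(ii)$ and $(iii)$, and the preimage of $(\zeta,0)$ has $\dot\theta=Q^+\zeta$. The weights range over a compact set. So for all small $(v,c)$ and all $\lambda$, the implicit function theorem gives a smooth solution $(\theta(z),A(z))$ of~\eqref{eq:kkt}. It is the only solution near $(\theta^*,\alpha)$, it lies within $O(\|v\|+\|c\|)$ of that point, and it has $A_a>0$. Define
\[
x_{ai}(z)=\psi_a(\theta(z),v_{ai}),\qquad\Gamma(z)=\Big((x_{ai}(z))_{a,i},\ (q(v_{ai})-c_a)_{a,i}\Big).
\]
The domain and target of $\Gamma$ have the same finite dimension, even when $\Theta$ is infinite-dimensional. Note that
\begin{equation}\label{eq:slack}
q(v_{ai})-c_a=g(\theta(z),x_{ai}(z)).
\end{equation}

Let $\mathcal Z_k$ be the set of all parameters with $h_{ai}\ge0$, $\lambda_{ai}>0$, and $q(v_{ai})=c_a>0$ for all $a$ and $i$. We call $z\in\mathcal Z_k$ \emph{admissible} if it lies in the domain of $\Gamma$ and $\det\Gamma'(z)\neq0$.

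\begin{lemma}\label{lem:unique}
Let $z$ be admissible. Then $\theta(z)$ is the unique solution of~\eqref{eq:program} for the sample $(x_{ai}(z))$. All of these points are active, and their multipliers are unique and equal $A_a(z)\lambda_{ai}$. In particular, an admissible $z$ is determined by the points $x_{ai}(z)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:kkt} and~\eqref{eq:slack}, the pair $(\theta(z),(A_a\lambda_{ai}))$ satisfies the Karush--Kuhn--Tucker conditions, so it is a saddle point of the Lagrangian. The set of saddle points is the product of the set of solutions and the set of multipliers, and it is convex. It therefore suffices to show that our saddle point is isolated.

Take a nearby saddle point, with first component $\theta'$. Its multipliers are positive, so all the constraints are active at $\theta'$. Write these multipliers as $A'_a\lambda'_{ai}$ with $\sum_i\lambda'_{ai}=1$. Define $v'_{ai}$ by $\psi_a(\theta',v'_{ai})=x_{ai}(z)$, and put $c'_a=-\varphi_a(\theta')$. Then $z'=(v',c',\lambda')$ is close to $z$, and $(\theta',A')$ solves~\eqref{eq:kkt} for $z'$. Hence $(\theta',A')=(\theta(z'),A(z'))$ and $\Gamma(z')=\Gamma(z)$. Since $\Gamma$ is injective near $z$, we get $z'=z$, and the two saddle points coincide. The same formulas recover $z$ from the saddle point and the points $x_{ai}(z)$.
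\end{proof}

The clusters of active points may shrink at very different rates. Given scales $\delta_1,\dots,\delta_r>0$ and $z\in\mathcal Z_k$, let $z^\delta\in\mathcal Z_k$ be obtained by the substitutions
\[
u_{ai}\mapsto\delta_au_{ai},\qquad h_{ai}\mapsto\delta_a^2h_{ai},\qquad c_a\mapsto\delta_a^2c_a.
\]
Write $\delta=\max_a\delta_a$ and $\tau=1+\sum_ac_a$. Let $U$ be formed from the points $u_{ai}$ of $z$ as in Section~\ref{ssec:linalg}.

\begin{lemma}\label{lem:jacobian}
If $z\in\mathcal Z_k$ and $\delta\tau$ is sufficiently small, then
\[
|\det\Gamma'(z^\delta)|=\big(\Delta(U)+O(\delta\tau^C)\big)\prod_a\delta_a^{2k_a}.
\]
\end{lemma}

\begin{proof}
The positions and levels in $z^\delta$ are $O(\delta\tau)$, and hence so are $\theta-\theta^*$ and $A-\alpha$. Let $\eta_{ai}$ be the value of $\eta_a$ at $\theta(z^\delta)$ and the $(a,i)$-th position in $z^\delta$. Since $\eta_{ai}$ and $\eta_{a0}$ are evaluated at the same $\theta$, we have
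\begin{equation}\label{eq:difference}
\delta_a^{-1}(\eta_{ai}-\eta_{a0})=B_a(u_{ai}-u_{a0})+O(\delta\tau^2),
\end{equation}
however unequal the scales are.

We first extract the powers of $\delta_a$. Let $(\dot v,\dot c,\dot\lambda)$ be an input to $\Gamma'(z^\delta)$. By~\eqref{eq:slack}, the differential of $q(v_{ai})-c_a$ is $\ip{\eta_{ai}}{\dot\theta}$ plus a linear function of $\dot x_{ai}$. So row operations and row scalings turn the outputs into
\[
\dot x_{ai}\ \ (i\ge0),\qquad\ip{\eta_{a0}}{\dot\theta},\qquad\delta_a^{-1}\ip{\eta_{ai}-\eta_{a0}}{\dot\theta}\ \ (i\ge1).
\]
We also replace the inputs $\dot\lambda_{ai}$ by $\xi_{ai}=\delta_a\dot\lambda_{ai}$ for $i\ge1$. These two rescalings account for the factor $\prod_a\delta_a^{2k_a}$.

Differentiating~\eqref{eq:kkt}, we see that an $O(\delta\tau)$ perturbation of the invertible map~\eqref{eq:linear} sends $(\dot\theta,\dot A)$ to
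\[
\Big(\sum_aA_a\Big[\sum_{i\ge0}\lambda_{ai}\,\partial_v\eta_a\,\dot v_{ai}+\sum_{i\ge1}\xi_{ai}\,\delta_a^{-1}(\eta_{ai}-\eta_{a0})\Big],\ -\dot c\Big).
\]
All entries of the rescaled matrix are therefore $O(\tau^C)$. At a cost of $O(\delta\tau^C)$ in its determinant, we may substitute the main term of~\eqref{eq:difference} and evaluate all other coefficients at $v=0$, $c=0$.

We now compute the resulting determinant. By Lemma~\ref{lem:morse},
\[
\dot x_{ai}=(\dot u_{ai}-B_a^*\dot\theta,\ \dot h_{ai}),\qquad\ip{\gamma_a}{\dot\theta}=-\dot c_a.
\]
The inputs $\dot h$ and $\dot c$ reappear among the outputs, up to sign. So we may set them to zero and delete the corresponding outputs. The differences $\dot u_{ai}-\dot u_{a0}$ are also preserved, and so of the $\dot u_{ai}$ only the averages $y_a=\sum_i\lambda_{ai}\dot u_{ai}$ matter. What remains is the map
\[
(y,\xi)\longmapsto\Big((y_a-B_a^*\dot\theta)_a,\ (\ip{u_{ai}-u_{a0}}{B_a^*\dot\theta})_{a,\,i\ge1}\Big),
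\]
where
\[
\dot\theta=Q^+\sum_a\alpha_aB_a\Big(y_a+\sum_{i\ge1}\xi_{ai}(u_{ai}-u_{a0})\Big).
\]
Multiply both the inputs and the outputs with index $a$ by $\sqrt{\alpha_a}$. This conjugates the map to
\[
(y,\xi)\longmapsto\big(y-K(y+U\xi),\ U^TK(y+U\xi)\big),
\]
whose determinant is $\Delta(U)\ge0$.
\end{proof}

\subsection{The limit law}\label{ssec:limit}

Let $m_{(a)}$ and $\mu_{(a)}$ be the sample size and the measure of the class containing $x_a$. From now on we take
\[
\kappa_a=d_a+2\sum_l(1+\beta_{al}),\qquad\delta_a=\big(m_{(a)}f_a(0)\big)^{-1/\kappa_a},\qquad\varepsilon=\delta+\max_j\frac1{m_j}.
\]
Let $N_a$ be the number of active points in $O_a$, and let
\[
W_a=m_{(a)}\,\mu_{(a)}\{x\in O_a: g(\hat\theta,x)<0\}.
\]
Let $\lambda_a$ be the vector of multipliers of the active points in $O_a$, listed in random order and normalized to have sum one.

\begin{theorem}\label{thm:main}
Suppose~\eqref{eq:program} is regular, and define $K$ and $p_k$ by~\eqref{eq:K} and~\eqref{eq:pk}. Let all the sample sizes tend to infinity, at arbitrary relative rates. With probability $1-O(\varepsilon)$, the solution and its multipliers are unique and $g(\hat\theta,\cdot)>0$ outside $\bigcup_aO_a$. Furthermore,
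\[
\mathbb P(N_a=k_a+1\text{ for all }a)=p_k+O(\varepsilon).
\]
The family $(N_a,W_a,\lambda_a)_a$ converges in distribution. In the limit,
\[
\E\prod_as_a^{N_a-1}=\det(I-K+SK),
\]
and given $(N_a)_a$, all the $W_a$ and $\lambda_a$ are independent, $W_a$ has the $\mathrm{Gamma}(N_a,1)$ law, and $\lambda_a$ is uniform on its simplex.
\end{theorem}

\begin{proof}
We first construct the limit as a probability measure on $\bigsqcup_k\mathcal Z_k$. We then show that the law of the rescaled active points almost dominates it.

\emph{The limit measure.} On $\R^{d_a}\times[0,\infty)^{e_a}$, put
\[
M_a(c)=\int_{q<c}h^{\beta_a}\,dv=M_a(1)\,c^{\kappa_a/2}.
\]
Let $\sigma_{a,c}$ be $h^{\beta_a}/\|\nabla q\|$ times surface measure on $\{q=c\}$. By the coarea formula its mass is $M_a'(c)$. We claim that
\begin{equation}\label{eq:moments}
\int u\,d\sigma_{a,c}=0,\qquad\int uu^T\,d\sigma_{a,c}=M_a(c)\,I.
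\end{equation}
By symmetry we need only integrate the square of the first coordinate $u^{(1)}$ of $u$. Fix all the other coordinates. Then $\{q<c\}$ is either empty or an interval $|u^{(1)}|<\rho$. Each endpoint of the interval contributes $(u^{(1)})^2/|\partial q/\partial u^{(1)}|=\rho$, so the two endpoints together contribute its length. Integrating over the other coordinates proves~\eqref{eq:moments}.

On $\mathcal Z_k$ define
\[
\omega_k(dz)=\prod_a\bigg[\frac{e^{-M_a(c_a)}}{(k_a+1)!}\,dc_a\,d\lambda_a\prod_{i=0}^{k_a}\sigma_{a,c_a}(dv_{ai})\bigg].
\]
Every power of $\tau$ is $\omega_k$-integrable. By Lemma~\ref{lem:algebra} and~\eqref{eq:moments}, integrating the positions out of $\Delta(U)\,\omega_k$ leaves
\begin{equation}\label{eq:marginal}
p_k\prod_a\Big[\frac{M_a^{k_a}e^{-M_a}}{k_a!}\,dM_a\Big]\Big[k_a!\,d\lambda_a\Big],\qquad M_a=M_a(c_a).
\end{equation}
Each bracket is a probability measure, and $\sum_kp_k=1$. So the measures $\Delta(U)\,\omega_k$ together form a probability measure $\mathcal L_\infty$.

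\emph{The lower bound.} Say that the sample \emph{realizes} $z\in\mathcal Z_k$ if $z^\delta$ is admissible, the points $x_{ai}(z^\delta)$ are sample points, and every other sample point $x$ has $g(\theta(z^\delta),x)>0$. By Lemma~\ref{lem:unique}, the whole program then has the unique solution $\theta(z^\delta)$, with unique multipliers, and its active points are exactly the $x_{ai}(z^\delta)$. Hence a sample realizes at most one $z$, over all $k$, up to reordering within the clusters. Order each cluster at random, and let $\mathcal L$ be the law of the realized $z$. This measure has mass at most one.

We compute $\mathcal L$ on the admissible part of the region where $\varepsilon\tau^{C}$ is small, for a large $C$. There are three factors.

First, we choose which sample points form the clusters. Allowing for the random order, this contributes
\[
(1+O(\varepsilon))\prod_a\frac{m_{(a)}^{k_a+1}}{(k_a+1)!}.
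\]

Second, we change variables in the joint law of the chosen points. The map $\Gamma$ is a local diffeomorphism at each admissible parameter. It sends the admissible parameters injectively into the subspace on which the last group of coordinates vanishes. So Lebesgue measure $\prod dx_{ai}$ pulls back to $|\det\Gamma'|\,dc\,d\lambda$ times the product of the surface measures on the level sets $\{q(v_{ai})=c_a\}$, each divided by $\|\nabla q\|$. By Lemma~\ref{lem:morse}, the density at $x_{ai}(z^\delta)$ is $f_a(0)(\delta_a^2h_{ai})^{\beta_a}(1+O(\delta\tau))$. The scaling $z\mapsto z^\delta$ multiplies $dc_a$ by $\delta_a^2$ and each $\sigma_{a,c_a}$ by $\delta_a^{\kappa_a-2}$. Together with the factor $\delta_a^{2k_a}$ in Lemma~\ref{lem:jacobian}, the total power of $\delta_a$ is
\[
2+(k_a+1)(\kappa_a-2)+2k_a=(k_a+1)\kappa_a.
\]
Thus the second factor is
\[
\big(\Delta(U)+O(\varepsilon\tau^C)\big)\prod_a\Big[\big(f_a(0)\delta_a^{\kappa_a}\big)^{k_a+1}\,dc_a\,d\lambda_a\prod_i\sigma_{a,c_a}(dv_{ai})\Big].
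\]

Third, the other sample points must avoid $\{g(\theta,\cdot)\le0\}$, where $\theta=\theta(z^\delta)$. This set is the union of the caps $\psi_a(\theta,\{q\le\delta_a^2c_a\})$. The $a$-th cap has measure $W_a/m_{(a)}$, where
\begin{equation}\label{eq:W}
W_a=M_a(c_a)\,(1+O(\delta\tau))
\end{equation}
by Lemma~\ref{lem:morse}. So the third factor is $(1+O(\varepsilon\tau^C))\prod_ae^{-M_a(c_a)}$.

We multiply the three factors and use $m_{(a)}f_a(0)\delta_a^{\kappa_a}=1$ to get
\begin{equation}\label{eq:lower}
\mathcal L\ \ge\ \big(\Delta(U)-C\varepsilon\tau^C\big)\,\omega_k.
\end{equation}
After increasing $C$, this holds on all of $\mathcal Z_k$, because the right side is nonpositive at the parameters we left out. Where the Jacobian vanishes, this follows from Lemma~\ref{lem:jacobian}. Where $\varepsilon\tau^C$ is not small, it follows from $\Delta(U)=O(\tau^C)$.

\emph{Conclusion.} By~\eqref{eq:lower}, the positive part of $\mathcal L_\infty-\mathcal L$ has mass $O(\varepsilon)$. Since $\mathcal L_\infty$ has mass one and $\mathcal L$ has mass at most one, the negative part also has mass $O(\varepsilon)$. So the sample realizes some $z$ with probability $1-O(\varepsilon)$, and the law of $z$ is within $O(\varepsilon)$ of $\mathcal L_\infty$ in total variation. The remaining claims follow from~\eqref{eq:marginal} and~\eqref{eq:W}.
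\end{proof}

\begin{corollary}\label{cor:total}
For a regular program, the number of active points converges in distribution to $r$ plus a sum of independent Bernoulli variables whose means are the eigenvalues of $K$. If there is one class, then for $t\ge0$ the violation probability satisfies
\[
\E\,e^{-tmV}\longrightarrow(1+t)^{-r}\det\Big(I-\frac{t}{1+t}K\Big).
\]
\end{corollary}

\begin{proof}
For the first claim, take $S=sI$ and diagonalize $K$. For the second, note that $mV=\sum_aW_a$ with probability tending to one, and take $s=1/(1+t)$.
\end{proof}

If $\dim\Theta=p<\infty$, then by~\eqref{eq:ratio} the limit of $mV$ is the $\mathrm{Gamma}(p,1)$ law of the fully supported case exactly when the form $\Lambda$ vanishes on $T$. Otherwise the limit is stochastically smaller, and Corollary~\ref{cor:total} replaces the bound of~\cite{CG08} by the exact limit.

\begin{remark}
Every matrix $0\le K\le I$, with any block sizes $d_a\ge1$, occurs in Theorem~\ref{thm:main}. Let $\Omega$ be the disjoint union of the unit balls of the $\R^{d_a}$, with uniform measures. For $\theta=(w,t)\in\R^d\times\R^r$, let $J=\frac12w^T(I-K)w+\sum_at_a$, and let $g=t_a+\ip{K^{1/2}w}{u}+\frac12\|u\|^2$ on the $a$-th ball. Then $\theta^*=0$, $\alpha_a=1$, and $T=\R^d$, and on $T$ we have $B=K^{1/2}$ and $Q=I$.
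\end{remark}

\section{SVMs for random points}

\subsection{Classes in fixed position}

Let $n\ge2$, and let $\Omega_+$ and $\Omega_-$ be disjoint convex bodies in $\R^n$ with closest points $x_+$ and $x_-$. Write $x_+-x_-=D\nu$ with $D>0$ and $\|\nu\|=1$. Assume the boundaries are smooth near $x_\pm$, with positive principal curvatures there. Let $R_\pm$ be the inverses of the two second fundamental forms, viewed as positive definite operators on $\nu^\perp$.

\begin{theorem}\label{thm:svm}
Let $\mu_\pm$ be a probability measure on $\Omega_\pm$ whose density near $x_\pm$ is $\dist(x,\partial\Omega_\pm)^{\beta_\pm}$ times a positive Lipschitz function, where $\beta_\pm>-1$. Draw $m_\pm$ independent points from $\mu_\pm$. Then the probability of type $(i,j)$ is the coefficient of $s^{i-1}t^{j-1}$ in
\[
F(s,t)=\frac{\det(DI+sR_++tR_-)}{\det(DI+R_++R_-)},
\]
up to an error $O\big(\max_\pm m_\pm^{-1/(n+1+2\beta_\pm)}\big)$. In the limit, given the type, the barycentric coordinates of the Radon point in the two simplices of support vectors are independent and uniform.
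\end{theorem}

\begin{proof}
We check Definition~\ref{def:regular} for~\eqref{eq:svm}, with $\theta=(w,b)$. Take $w^*=2\nu/D$, and choose $b^*$ so that
\[
g(\theta^*,x)=\pm\tfrac2D\ip{\nu}{x-x_\pm}\quad\text{on }\Omega_\pm.
\]
By convexity and positive curvature, the only contact points are $x_\pm$. For $x$ near $x_\pm$, let $h=\frac2D\dist(x,\partial\Omega_\pm)$. Define $u\in\nu^\perp$ by requiring that the boundary point nearest to $x$ have tangential displacement $(DR_\pm/2)^{1/2}u$ from $x_\pm$. These coordinates satisfy $(i)$, with $\kappa_\pm=n+1+2\beta_\pm>1$.

We have $\gamma_\pm=\pm(x_\pm,1)$ and $\nabla J(\theta^*)=(w^*,0)$, so $(ii)$ holds with $\alpha_\pm=2/D^2$. The map $(w,b)\mapsto w$ identifies $T$ with $\nu^\perp$. Under this identification, $\Lambda$ is the form $\|w\|^2$ and $B_\pm^*w=\pm(DR_\pm/2)^{1/2}w$. So $(iii)$ holds, and $\alpha_\pm B_\pm B_\pm^*$ is the form with matrix $R_\pm/D$. Now apply Theorem~\ref{thm:main} and~\eqref{eq:ratio}.
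\end{proof}

We can now say which Radon configurations occur and which are likely.

\begin{corollary}\label{cor:svm}
Let $\rho_1,\dots,\rho_{n-1}$ be the eigenvalues of $R_++R_-$. The limit law in Theorem~\ref{thm:svm} has the following properties.
\begin{enumerate}
\item[(a)] Type $(i,j)$ has positive probability if and only if $i,j\ge1$ and $i+j\le n+1$.
\item[(b)] The variable $N-2$ is a sum of independent Bernoulli variables with means $\rho_l/(D+\rho_l)$. It decreases stochastically as the bodies move apart along $\nu$.
\item[(c)] Two is a most likely value of $N$ if and only if $D\ge\tr(R_++R_-)$.
\item[(d)] For balls of radii $\rho_+$ and $\rho_-$, the triple $(N_+-1,\,N_--1,\,n+1-N)$ is multinomial with $n-1$ trials and probabilities proportional to $(\rho_+,\rho_-,D)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the Cauchy--Binet formula, $\det(\sum_it_iA_i)$ has nonnegative coefficients whenever the $A_i$ are positive semidefinite. Choose $\rho>0$ with $R_\pm\ge\rho I$, and write $R_\pm=\rho I+(R_\pm-\rho I)$. Then the coefficients of the numerator of $F$ are at least those of $(D+\rho s+\rho t)^{n-1}$. Since $F$ has degree $n-1$, this proves (a).

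Part (b) is the identity $F(s,s)=\prod_l(D+s\rho_l)/(D+\rho_l)$. It shows that $\mathbb P(N=k+2)/\mathbb P(N=2)$ is the $k$-th elementary symmetric function $e_k$ of the numbers $\rho_l/D$. Since $e_k\le e_1^k$, part (c) follows. For (d), take $R_\pm=\rho_\pm I$.
\end{proof}

In (d), the probability of a triple $(k_1,k_2,k_3)$ is proportional to $\rho_+^{k_1}\rho_-^{k_2}D^{k_3}/(k_1!\,k_2!\,k_3!)$. So a most likely triple is found by choosing the $n-1$ largest terms of the three sequences $(\rho_+/k)_{k\ge1}$, $(\rho_-/k)_{k\ge1}$, and $(D/k)_{k\ge1}$, and counting the terms taken from each.

\subsection{Classes in random position}\label{ssec:random}

In the experiments of~\cite{AFS}, the centers of the classes are themselves random. With this extra randomness we need no model for the individual points. We assume only the following part of strong general position, which is the labeled form of condition $(ii')$ in~\cite{AFS}.
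\begin{enumerate}
\item[(G)] If $u_0,\dots,u_k\in X_+$ are distinct, $v_0,\dots,v_l\in X_-$ are distinct, and $k+l\le n$, then the vectors $u_i-u_0$ and $v_j-v_0$, for $i,j\ge1$, are linearly independent.
\end{enumerate}
This condition holds almost surely for independent points with densities. It is unaffected by translating one class.

\begin{theorem}\label{thm:random}
Let $(X_+^m,X_-^m)$ be pairs of finite sets satisfying \emph{(G)}, whose convex hulls converge in the Hausdorff metric to compact convex sets $\Omega_+$ and $\Omega_-$. Let $P=\Omega_--\Omega_+$, and let $Z$ be a random vector with a density that vanishes on $P$. Then $X_+^m+Z$ and $X_-^m$ are linearly separable with probability tending to one, and their SVM satisfies the following for $s,t\in(0,1]$.
\begin{enumerate}
\item[(a)] With no further assumptions, $\E\,s^{N-2}\to\E\det\big(I+(s-1)\pi_P'(Z)\big)$.
\item[(b)] If the support functions of $\Omega_\pm$ are $C^2$ away from the origin, then
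\[
\E\,s^{N_+-1}t^{N_--1}\to\E\,F(s,t).
\]
Here $F$ is computed from $Z-\pi_P(Z)=D\nu$ and $R_\pm=\nabla^2H_{\mp\Omega_\pm}(\nu)|_{\nu^\perp}$.
\end{enumerate}
\end{theorem}

Thus the number of support vectors is always, in the limit, a mixture of sums of independent Bernoulli variables. The tools in the proof are classical. The trace of the derivative of a projection is used to count face dimensions in~\cite{MW}, and area measures are used to compute collision probabilities in~\cite{Fir}.

\begin{proof}
Put $P_m^+=-\conv(X_+^m)$, $P_m^-=\conv(X_-^m)$, and $P_m=P_m^++P_m^-$. The classes $X_+^m+z$ and $X_-^m$ are separable exactly when $z\notin P_m$. For each $z\notin P$ this holds for all large $m$. Write $z-\pi_{P_m}(z)=D_m(z)\nu_m(z)$ with $D_m(z)>0$ and $\|\nu_m(z)\|=1$. Then $\nu_m(z)$ is the normal to the SVM hyperplane, and the support vectors correspond to the data points in the faces $G^\pm$ of $P_m^\pm$ with this outer normal.

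Differences of support vectors within a class are orthogonal to $\nu_m(z)$, so (G) forces $N-2\le n-1$. It then shows that $\dim G^\pm=N_\pm-1$ and that $G^+$ and $G^-$ span independent directions. So the face $G=G^++G^-$ of $P_m$ has dimension $N-2$. Up to a null set, the complement of $P_m$ is the disjoint union of open cells, each of which is the sum of the relative interiors of a face $G$ and of its normal cone $\mathcal N_G$.

\emph{Proof of (a).} On the cell of $G$, the derivative $\pi_{P_m}'$ is an orthogonal projection of rank $\dim G$. Hence $s^{N-2}$ is, almost everywhere outside $P_m$, the Jacobian determinant of
\[
z\longmapsto z+(s-1)\pi_{P_m}(z).
\]
These maps have a common Lipschitz constant, and they converge locally uniformly by (F1). Now (a) follows from (F3), tested against the density of $Z$.

\emph{Proof of (b).} Let $\mathbb B$ be the unit ball, and let $f$ be continuous with compact support in $S^{n-1}\times(0,\infty)$. We claim that
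\begin{multline}\label{eq:steiner}
\int_{\R^n\setminus P_m}f(\nu_m(z),D_m(z))\,s^{N_+-1}t^{N_--1}\,dz\\
=\int_0^\infty\!\!\int f(\nu,D)\,\mathcal S(sP_m^++tP_m^-+D\mathbb B,d\nu)\,dD.
\end{multline}
Indeed, the polytopes $sP_m^++tP_m^-$ all have the same normal cones. Suppose $G^+$ and $G^-$ have dimensions $k$ and $l$. Since their directions are independent, the face $sG^++tG^-$ has volume $s^kt^l\vol_{k+l}(G)$. So the contribution of $G$ to either side of~\eqref{eq:steiner} is
\[
s^kt^l\vol_{k+l}(G)\int_0^\infty\!\!\int_{\mathcal N_G\cap S^{n-1}}f(\nu,D)\,D^{n-1-k-l}\,d\nu\,dD,
\]
where $d\nu$ is Hausdorff measure of dimension $n-1-k-l$. This proves the claim.

By (F1), (F2), and dominated convergence, the right side of~\eqref{eq:steiner} tends to
\begin{equation}\label{eq:steinerlimit}
\int_0^\infty\!\!\int_{S^{n-1}}f(\nu,D)\det(DI+sR_++tR_-)\,d\nu\,dD.
\end{equation}
The map $(\nu,D)\mapsto z=\nabla H_P(\nu)+D\nu$ is a $C^1$ diffeomorphism onto $\R^n\setminus P$, with Jacobian $\det(DI+R_++R_-)$. Given a continuous function $\phi$ with compact support in $\R^n\setminus P$, take $f(\nu,D)=\phi(\nabla H_P(\nu)+D\nu)$. Then~\eqref{eq:steinerlimit} equals $\int\phi\,F(s,t)\,dz$. By (F1), the functions $f(\nu_m,D_m)$, extended by zero on $P_m$, converge to $\phi$ in $L^1$. Therefore
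\[
\int\phi\,s^{N_+-1}t^{N_--1}\,dz\longrightarrow\int\phi\,F(s,t)\,dz.
\]
Both factors multiplying $\phi$ lie in $[0,1]$. Approximating the density of $Z$ in $L^1$ by such functions $\phi$ proves (b).
\end{proof}

\subsection{Kernel SVMs and enclosing balls}

Let $\Phi$ be a smooth feature map from $\R^n$ to a Hilbert space, such as that of the Gaussian kernel. The hard-margin kernel SVM is~\eqref{eq:svm} with $\Phi(x)$ in place of $x$. In an infinite-dimensional feature space, dimension counting gives no bound on the number of support vectors. Theorem~\ref{thm:main} nevertheless gives a limit law on a finite range.

\begin{corollary}\label{cor:kernel}
Suppose a kernel SVM with compactly supported classes has finitely many contact points $x_a$, with labels $y_a$, and satisfies conditions $(i)$ and $(ii)$ of Definition~\ref{def:regular}. Let $\Pi$ be the projection onto the orthogonal complement of the differences $\Phi(x_a)-\Phi(x_1)$. Let $L$ be the Gram matrix of the vectors $y_a\sqrt{\alpha_a}\,\Pi\,\partial_{u_l}\Phi(x_a)$, for $1\le a\le r$ and $1\le l\le d_a$. Then the numbers of support vectors near the contact points converge in distribution, and in the limit
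\[
\E\prod_as_a^{N_a-1}=\frac{\det(I+SL)}{\det(I+L)}.
\]
\end{corollary}

\begin{proof}
The map $(w,b)\mapsto w$ is an isomorphism from $T$ to the range of $\Pi$. Let $Y$ be the operator whose columns are the listed vectors. Under this isomorphism, $B^*$ becomes $Y^*$ and $Q$ becomes $I+YY^*$. So $(iii)$ holds, and $K=Y^*(I+YY^*)^{-1}Y=L(I+L)^{-1}$.
\end{proof}

The smallest enclosing ball, which is the one-class form of the spherical SVM, has an especially simple law.

\begin{corollary}\label{cor:ball}
Draw $m$ independent uniform points from a solid ellipsoid with semi-axes $a_1>a_2\ge\dots\ge a_n>0$. The number of points on the boundary of their smallest enclosing ball converges in distribution to $2$ plus a sum of independent Bernoulli variables with means $a_2^2/a_1^2,\dots,a_n^2/a_1^2$.
\end{corollary}

\begin{proof}
Place the ellipsoid in standard position. Take $\theta=(w,t)$, $J=\|w\|^2+t$, and $g=t+2\ip{w}{x}-\|x\|^2$, so that $w$ is the center of the ball and $J$ is its squared radius. Then $\theta^*=(0,a_1^2)$, the contact points are the two ends of the longest axis, and both multipliers are $\frac12$. The space $T$ has coordinates $w_2,\dots,w_n$, and $\Lambda=2I$ on it.

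At each contact point, $g(\theta^*,\cdot)$ has positive inward derivative. On the boundary of the ellipsoid it equals $\sum_{l\ge2}x_l^2(a_1^2-a_l^2)/a_l^2$, where $x_l$ is the $l$-th coordinate of $x$. So the program is regular, and each contact point adds to $Q$ the diagonal form with entries $a_l^2/(a_1^2-a_l^2)$. By~\eqref{eq:ratio}, the limiting generating function of the count minus $2$ is $\prod_{l\ge2}(a_1^2-a_l^2+sa_l^2)/a_1^2$.
\end{proof}

\section{Comparison with computational experiments}

The experiments in~\cite[Section~6]{AFS} use two standard Gaussian clouds of $m$ points each, with centers chosen uniformly from $[-a,a]^n$. Trials that are not separable are discarded. Put $\rho=\sqrt{2\log m}$. The convex hull of $m$ standard Gaussian points, divided by $\rho$, converges almost surely to the unit ball~\cite{Goo}. Suppose $m\to\infty$ with $a/\rho\ge1$ fixed, and let $\ell$ be the distance between the centers. Trials with $\ell<2\rho$ are discarded in the limit, and Theorem~\ref{thm:random} applies to the others. So $(N_+-1,N_--1,n+1-N)$ converges to a mixture of multinomial laws, with $n-1$ trials and probabilities
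\[
\Big(\frac\rho\ell,\ \frac\rho\ell,\ 1-\frac{2\rho}\ell\Big),\qquad\text{where $\ell$ is conditioned to exceed $2\rho$.}
\]

The experiments have only $m=10$, so the following comparison is an illustration and is not a consequence of the theorem. We take $\rho=1.54$, the expected maximum of ten standard normal variables. In $\R^2$, the formula gives three support vectors with probability $\E[2\rho/\ell\mid\ell>2\rho]$. To evaluate this, note that the distance between two uniform points in the unit square has density $2x(\pi-4x+x^2)$ on $[0,1]$, and that its reciprocal has mean approximately $2.973$. Table~\ref{table:compare} shows the result.

\begin{table}[htb]
\begin{tabular}{|r||c|c|c|}\hline
$a=$ & 5 & 10 & 20\\ \hline\hline
frequency in~\cite[Table~1]{AFS} & 0.583 & 0.368 & 0.191\\ \hline
limit formula with $\rho=1.54$ & 0.555 & 0.346 & 0.197\\ \hline
\end{tabular}
\medskip
\caption{The probability of three support vectors in $\R^2$. Each observed frequency comes from 1,000 trials.}
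\label{table:compare}
\end{table}

\section{Conclusion}

We determined the limiting probability of every Radon configuration of support vectors for samples from two separated, positively curved convex bodies. The probabilities depend only on the gap and on the curvatures at its two ends. They are an instance of a determinantal law that holds for every regular convex program with sampled constraints, and this law also gives the limiting distribution of the violation probability. We close with three questions that our results leave open.

\begin{question}
The second model proposed in~\cite[Question~7.5]{AFS} samples from overlapping distributions and rejects each point that would destroy separability. The accepted points are dependent and there is no fixed gap between the classes, so our theorems do not apply. Does the type have a limit law in this model?
\end{question}

\begin{question}
What replaces Theorem~\ref{thm:main} when the contact points form a manifold of positive dimension? This can happen for kernel SVMs with rotationally symmetric classes.
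\end{question}

\begin{question}
For uniform samples, the error in Theorem~\ref{thm:svm} is $O(m^{-1/(n+1)})$, with a constant that depends on the dimension. What is the true rate, and how quickly may $n$ grow with $m$ before~\eqref{eq:main} fails?
\end{question}

\end{document}
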